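# How Much Can Better Word of Mouth Hurt a High Quality Firm? ... At Most Half of Its Pooling Revenue

Claude

*Autonomous unpublished manuscript*

## Abstract

Better third-party information can lower the profit of a firm whose product is good. We determine when this can happen and how large the loss can be. A monopolist with zero marginal cost knows whether its quality is high or low. Consumers value the product at taste times quality and receive private signals, and both types of firm pool at the price the high type prefers. For each demand curve we find a number $\rho\in[\frac12,1]$ such that every Blackwell improvement leaves the high quality firm at least a fraction $\rho$ of its profit. Across priors, and up to scale and approximation, this is the only restriction on the path of its profit. We show that $\rho=1$ exactly when demand is convex, and that $\rho=\frac12$ when tastes are identical. In the same sense, the low quality firm's profit obeys no restriction at all. The guarantee extends to the high type's best equilibrium, with price signalling allowed, if tastes are identical or low quality is worth sufficiently little. Otherwise it can fail.

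## 1 Introduction

A firm with a good product seems to have little to fear from well-informed customers. Reviews and recommendations should tend to favor it, and more so when consumers can tell reliable sources from unreliable ones. Foroughifar and Soberman (2021), henceforth FS, show that this view can be wrong. In their model, a high quality monopolist's profit is U-shaped in the precision of word of mouth, while a low quality monopolist's profit falls throughout. The high quality firm may even prefer consumers who cannot recognize a precise source.

FS obtain these findings for consumers with identical tastes and a parametric family of signals. A manager deciding whether to support reviewer badges faces a different demand curve and rarely knows the distribution of what customers hear. We therefore ask three questions without fixing that distribution. (1) In which markets is better information always good for a high quality firm? (2) Elsewhere, how much can the firm lose? (3) Which patterns of profit are general, for either type of firm?

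We keep the game of FS, including zero marginal cost and pooling at the high type's preferred price. We allow any finite information structure with full support. We also allow any distribution of multiplicative tastes with a finite mean. "Better information" means more informative in the sense of Blackwell (1953).

Our main result is that one number $\rho$, which depends only on the demand curve, governs the high quality firm's profit. If $a_1,\dots,a_n$ are its profits as information improves, then
$$a_t\ge\rho\, a_s\qquad\text{whenever } s<t.$$
Conversely, every positive sequence satisfying these inequalities occurs, up to scale and an arbitrarily small error. The construction uses a small prior and a worthless low quality product. It holds the sources of word of mouth fixed and changes only how well consumers recognize their precision. So there is no general U-shape. Whenever $\rho<1$, profit can rise and fall any number of times.

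Our second result evaluates $\rho$. It equals one if and only if demand is convex, which answers the question in the title of FS. It is never below one half, so better information never costs the firm more than half of its pooling profit. Table 1 gives examples.

**Table 1: The share of pooling profit that a high quality firm is sure to keep**

| Demand under known high quality | $\rho$ |
|---|---|
| Any convex curve, such as $(1-p)_+$ or $e^{-p}$ | $1$ |
| $(1-p^2)_+$ | $\sqrt3/2\approx0.87$ |
| $(1-p^k)_+$, $k\ge1$ | $(k+1)^{1/k}/2$ |
| Identical tastes, as in FS | $1/2$ |

Our third result concerns the low quality firm. For every demand curve, every positive sequence is a path of its profit, in the same approximate sense. In FS the low quality firm has the simple comparative static. Across general information structures, only the high quality firm obeys a rule.

Price may also signal quality. For the identical tastes of FS, we give a sharp bound on the loss in the high type's best equilibrium, valid at every prior and every quality gap. For other demand curves, the guarantee extends to that equilibrium when low quality is worth sufficiently little. An example shows that some such condition is needed.

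Section 2 discusses related work. Section 3 contains the model and main results, Section 4 the extensions, and Section 5 the conclusions. Proofs are in Appendix A.

## 2 Related Literature

The closest paper is FS, from which we take the question, the game, and the distinction between naive and sophisticated consumers. FS build on Lewis and Sappington (1994) and Johnson and Myatt (2006), where a seller without private information prefers extreme levels of buyer information. Immorlica et al. (2026) study the value of knowing a signal's source to a decision maker. We study its value to the firm selling to her.

A second literature ranges over all information structures. Roesler and Szentes (2017) find the buyer-optimal signal when the seller is uninformed. With values zero or one, that signal leaves the seller a share of the no-information profit that vanishes as the prior goes to zero. Ex ante profit therefore has no guarantee like ours. Kartik and Zhong (2023) allow an informed seller and characterize ex ante payoffs. We condition on the seller's quality and characterize whole paths of payoffs. The worst case in Proposition 3 adapts the equal-revenue distribution of Roesler and Szentes to the demand faced by the high type.

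When information is public and price can respond to it, the seller benefits on average under broad conditions (Ottaviani and Prat, 2001; Agrawal et al., 2026). Kuwahara (2026) characterizes when such information benefits consumers, and Farboodi et al. (2025) characterize when a seller's data on consumers raise welfare. In our model the signals are private, so one price must serve consumers who have heard different things.

Voorneveld and Weibull (2011) analyze pooling and separating equilibria when a buyer sees both a price and a noisy private signal. Our Lemma 2 is a result of that kind and plays a supporting role.

We also borrow several tools. Francetich and Kreps (2014) and Kartik et al. (2021) give conditions under which information moves expected beliefs toward the truth. Our Lemma 1 is a stronger inequality for the highest quality, stated for the reciprocal of expected quality. When low quality is worthless, it is the classical martingale property of likelihood ratios. Random prices are used to prove revenue guarantees by Du (2018) and Carrasco et al. (2018), and our use of convex envelopes follows Kamenica and Gentzkow (2011). To our knowledge, the characterization of profit paths, the bound of one half, and the convexity criterion are new.

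## 3 The Base Model

A firm with zero marginal cost sells to a unit mass of consumers. Its quality is $Q\in\{G,B\}$, with prior $\Pr(G)=\mu\in(0,1)$. The quality levels are $v_G=1$ and $v_B\in[0,1)$.

Each consumer wants at most one unit and values it at $\theta v_Q$, as in Mussa and Rosen (1978). Her taste $\theta>0$ has a finite mean and is independent of quality and signals. Write
$$D(z)=\Pr(\theta\ge z),\qquad R(z)=zD(z),\qquad R^*=\max_{z>0}R(z).$$
The demand curve $D$ is nonincreasing and left-continuous. Hence $R$ is upper semicontinuous. It vanishes at zero and at infinity, so its maximizers form a nonempty compact subset of $(0,\infty)$. The case $\theta\equiv1$ is called *identical tastes*.

An *information structure* $S$ is a finite set of signals $\sigma$ with probabilities $\Pr(\sigma\mid G)>0$ and $\Pr(\sigma\mid B)>0$. Consumers draw signals independently given quality. We write $S'\succeq S$ if $S$ is a garbling of $S'$.

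One kind of improvement is of special interest. Each consumer hears from a source drawn from a finite set, independently of quality. The source reports good or bad, and is wrong with a source-specific probability $e\in(0,\frac12]$. The consumer observes the report and the cell of a partition that contains her source. Successively finer partitions give structures $S_1\preceq\dots\preceq S_n$, which we call a *recognition chain*. A *naive* consumer has the trivial partition, and a *sophisticated* consumer has the finest one.

The base model of FS has identical tastes, $\mu=\frac12$, and two sources with error probabilities $\frac12$ and $1-h$.

### 3.1 The Consumer Belief Updating Process

When price reveals nothing, a consumer expects quality $m(\sigma)=\mathbb E[v_Q\mid\sigma]$. We work with the reciprocal
$$Y=1/m(\sigma).$$
She is willing to pay $p$ exactly when $\theta\ge pY$.

**Lemma 1.** *Let $\sigma$ be a garbling of $\sigma'$, and let $Y$ and $Y'$ be the corresponding reciprocals. Then $\mathbb E[Y'\mid\sigma,G]\le Y$.*

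Think of $pY$ as the perceived price per unit of quality. From the high quality firm's viewpoint, information disperses this perceived price and never raises its mean.

### 3.2 The Game

The firm observes its quality and posts a price. Each consumer sees the price, her taste and her signal, and decides whether to buy. If both types charge $p$ and indifferent consumers buy, type $Q$ earns $p\,\mathbb E[D(pY)\mid Q]$. The high type's *pooling profit* is
$$\Pi_G(S)=\max_{p>0}\;p\,\mathbb E[D(pY)\mid G].\tag{1}$$
Let $\Pi_B(S)$ be the low type's profit at a price attaining this maximum. Our results hold for every choice of maximizer.

### 3.3 Equilibrium

**Definition 1.** *A perfect Bayesian equilibrium consists of a price distribution for each type, a common interim belief $q(p)=\Pr(G\mid p)$, and purchase rules, such that:*

1. *Each type maximizes its profit.*
2. *Consumers combine $q(p)$ with their signals by Bayes' rule and buy optimally.*
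3. *The belief $q$ satisfies Bayes' rule on the equilibrium path.*

We impose no refinement off the path. Let $V(S)$ be the supremum of the high type's profit over all equilibria, including mixed ones. Define
$$L(S)=\max_\sigma\frac{\Pr(\sigma\mid G)}{\Pr(\sigma\mid B)},\qquad 
\beta(S)=\max_{0\le d\le1}\big\{\mathbb E[d(\sigma)\mid G]:\ \mathbb E[d(\sigma)\mid B]\le v_B\big\}.$$

**Lemma 2.**

*(a) $V(S)\ge\Pi_G(S)$.*

*(b) If*
$$v_BR^*L(S)\le\Pi_G(S),\tag{2}$$
*then pooling at any maximizer of (1) is an equilibrium and $V(S)=\Pi_G(S)$.*

*(c) With identical tastes, $V(S)=\max\{\Pi_G(S),\beta(S)\}$ for every $v_B$.*

Condition (2) always holds at $v_B=0$. Given $S$ and $\mu$, it holds for all sufficiently small $v_B$. It plays the role of the upper bound on $v_B$ in FS.

The term $\beta(S)$ comes from a separating equilibrium in which indifferent consumers let their signals decide. FS do not have this equilibrium because their indifferent consumers always buy.

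### 3.4 Results

Suppose the firm responds to better information by multiplying its old price by a random factor $Z$. The following number measures the best guarantee that such a response provides. The randomization is only a proof device, since some fixed price does at least as well.

**Definition 2.** *Let $\rho(D)$ be the largest $c\ge 0$ for which there are a random variable $Z\ge0$ and a convex function $\psi$ with*
$$c\,D(y)\;\le\;\psi(y)\;\le\;\mathbb E[Z\,D(Zy)]\qquad\text{for all }y>0.\tag{3}$$

Lemma 3 in the Appendix shows that the largest such $c$ exists.

#### 3.4.1 The Profit Paths of a High Quality Firm

Fix $D$. Call a positive sequence $(a_1,\dots,a_n)$ a *profit path of type $Q$* if, for every $\eta>0$, there are $\mu$, $v_B$, structures $S_1\preceq\dots\preceq S_n$ and a scale $\kappa>0$ with
$$|\kappa\,\Pi_Q(S_t)-a_t|<\eta\qquad\text{for all }t.$$
The scale $\kappa$ can be read as market size.

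**Proposition 1.** *Fix any demand curve $D$.*

*(a) For all $\mu$, $v_B$ and $S'\succeq S$, we have $\Pi_G(S')\ge\rho(D)\,\Pi_G(S)$.*

*(b) A positive sequence is a profit path of the high quality firm if and only if $a_t\ge\rho(D)\,a_s$ for all $s<t$. Every such path can be obtained from recognition chains with $v_B=0$.*

Part (a) combines Lemma 1 with Jensen's inequality for $\psi$. Losses do not compound. After any number of improvements, the firm still earns a fraction $\rho(D)$ of its highest earlier profit.

Part (b) has two ingredients. First, a minimax argument shows that random repricing gives the exact guarantee, so some improvement nearly attains the ratio $\rho(D)$. Second, we place a copy of that improvement in each of $n$ tiers of sources, each tier rarer and more reliable than the last. At stage $t$, consumers learn to recognize tier $t$, which opens a niche worth $a_t$. One stage later they learn to tell its members apart, and the niche shrinks to about $\rho(D)a_t$. The niches call for very different prices, so the firm earns the value of the best one.

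**Corollary 1.** *If $S'\succeq S$ and $S$ satisfies (2), then $V(S')\ge\rho(D)V(S)$. With $v_B=0$, all of Proposition 1 holds with $V$ in place of $\Pi_G$.*

#### 3.4.2 When Is Better Information Always Good?

**Proposition 2.**

*(a) For every demand curve, $\frac12\le\rho(D)\le1$.*

*(b) $\rho(D)=1$ if and only if $D$ is convex on $(0,\infty)$. Thus $\Pi_G$ is nondecreasing in information, for all $\mu$ and $v_B$, exactly when demand is convex.*

*(c) $\rho(D)\le\mathbb E[\theta]/(2R^*)$. Equality holds for identical tastes, where $\rho=\frac12$, and for $D(z)=(1-z^k)_+$ with $k\ge1$, where $\rho=(k+1)^{1/k}/2$.*

To see where one half comes from, take identical tastes and start from no information. Profit is some $\pi$, and $Y=1/\pi$. If profit after the improvement is $\pi'$, then $\Pr(Y'\le y\mid G)\le\pi'y$ for all $y$. So $Y'$ stochastically dominates the uniform distribution on $[0,1/\pi']$, whose mean is $1/(2\pi')$. Lemma 1 caps the mean of $Y'$ at $1/\pi$, which gives $\pi'\ge\pi/2$. The general proof uses one multiplier $Z$ for all demand curves and all information structures.

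With convex demand, dispersion in the perceived price raises sales at every posted price. The firm then gains without repricing, and would also gain with a positive constant marginal cost. The converse says that repricing cannot make up for any failure of convexity. Convex demand means a nonincreasing density of tastes, so every bell-shaped density admits a harmful improvement at some prior.

#### 3.4.3 Comparison between Sophisticated and Naive Markets

**Corollary 2.** *Let a fraction $\lambda$ of consumers, chosen independently of tastes and sources, be sophisticated, and let the rest be naive.*

*(a) Any increase in $\lambda$ leaves the high quality firm at least a fraction $\rho(D)$ of its pooling profit. With convex demand, that profit is nondecreasing in $\lambda$.*

*(b) With identical tastes and $v_B=0$, the prior and the sources can be chosen so that the high quality firm's profit at $\lambda=1$ is arbitrarily close to half of its profit at $\lambda=0$.*

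The preference for naive consumers found by FS therefore disappears under linear demand. Under identical tastes it can be nearly two to one. By comparison, in their base model with $v_B=0$, the ratio of naive to sophisticated profit tends to $9/8$ as $h\to1$.

The constructions so far use small priors. The next result shows that large losses also occur at moderate priors. It covers price signalling for every quality gap. Let
$$\varphi(x)=\frac{x}{1+\sqrt{1-x^2}},\qquad 0\le x\le1,$$
so that $x/2\le\varphi(x)\le x$.

**Proposition 3.** *Suppose tastes are identical.*

*(a) For all $\mu$, $v_B$ and $S'\succeq S$, we have $\Pi_G(S')\ge\varphi(\Pi_G(S))$ and $V(S')\ge\varphi(V(S))$.*

*(b) The function $\varphi$ cannot be increased at any point of $(0,1)$. For $v_B=0$ and every $\mu$, an uninformative structure gives $V=\mu$, while $\inf_{S'}V(S')=\varphi(\mu)$.*

At the prior $\frac12$ used by FS, and with $v_B=0$, information can lower the high quality firm's best equilibrium profit from $\frac12$ to nearly $2-\sqrt3\approx0.268$. It cannot lower it further.

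#### 3.4.4 Does a Low Quality Firm Always Suffer?

**Proposition 4.** *For every demand curve, every positive sequence is a profit path of the low quality firm. Recognition chains with $v_B=0$ suffice.*

The low quality firm must copy the high type's price. When that price targets consumers who heard from a trusted tier of sources, the low type lives on that tier's mistakes. Greater reliability makes mistakes rarer and raises the price in the same proportion. Its profit then depends only on the size of the targeted tier, which can change in any way from one stage to the next.

## 4 Extensions

We now relax the assumptions of two quality levels and a single posted price. We then show a limit to the results on price signalling.

### 4.1 Many Quality Levels

Let quality take values $0\le v_1<\dots<v_K=1$ under a full-support prior. Let $G$ denote the highest quality, and define $\Pi_G$ by (1). A structure has *monotone likelihood ratios* if its signals can be ordered so that $\Pr(\sigma\mid v_j)/\Pr(\sigma\mid v_i)$ is nondecreasing in $\sigma$ whenever $j>i$.

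**Proposition 5.** *If $S'$ has monotone likelihood ratios and $S$ is any garbling of $S'$, then $\Pi_G(S')\ge\rho(D)\,\Pi_G(S)$.*

The guarantee for the top firm's pooling profit does not weaken as quality levels are added.

### 4.2 Product Lines and Taste-Dependent Information

Give each consumer a private type $\tau$, independent of quality. A *menu* is a finite list of options, produced at zero cost. Option $i$ has price $p_i\ge0$ and gives utility $v_Qu_i(\tau)-p_i$, where $u_i\ge0$. Buying nothing gives zero, and ties go to the more expensive option. A consumer's information structure may depend on $\tau$.

**Proposition 6.** *Suppose the set of available menus is closed under multiplying all prices by a positive constant, and consumers infer nothing from the menu. If information improves for every $\tau$, the supremum of the high quality firm's revenue over menus falls by at most one half.*

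This covers bundles and quantity discounts. It also covers markets in which enthusiasts are better judges of sources.

### 4.3 Price Signalling with Heterogeneous Tastes

We have extended the guarantee from $\Pi_G$ to $V$ under either condition (2) or identical tastes. It does not extend in general.

**Proposition 7.** *Let $D(z)=(1+z)^{-2}$, which is convex. For every $\eta>0$ there are $\mu$, $v_B>0$ and $S'\succeq S$ with $V(S')<\eta V(S)$.*

A high price can be good news only if the low type does not strictly gain by imitating it. In the example, better information creates a group of moderately optimistic consumers. Enough of them buy from an imitator to undermine the signal. The firm keeps the pooling guarantee $\rho(D)\Pi_G(S)$, but loses nearly all of what it had gained by signalling.

## 5 Conclusions and Implications

With pooled prices and zero marginal cost, the demand curve alone determines a high quality firm's worst-case loss from better word of mouth. If demand is convex, the firm can support reviewer badges and consumer education without knowing how they will change beliefs. Otherwise some improvements hurt it at some priors, but it always keeps the share $\rho(D)\ge\frac12$.

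The results also limit what can be inferred from a profit history. Without further assumptions on information, a rising profit does not identify a high quality firm. In a market with pooled prices where only information has improved, a fall of more than one half does identify a low quality firm.

Two questions remain open. We have not characterized the profit paths available at a fixed prior. Nor have we determined which demand curves retain a positive guarantee for $V$ at every quality gap.

## References

Agrawal, S., Feng, Y., and Tang, W. (2026). Simple and robust quality disclosure: The power of quantile partition. arXiv:2602.01066.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24:265–272.

Carrasco, V., Farinha Luz, V., Kos, N., Messner, M., Monteiro, P., and Moreira, H. (2018). Optimal selling mechanisms under moment conditions. *Journal of Economic Theory*, 177:245–279.

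Du, S. (2018). Robust mechanisms under common valuation. *Econometrica*, 86:1569–1588.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47.

Farboodi, M., Haghpanah, N., and Shourideh, A. (2025). Good data and bad data: The welfare effects of price discrimination. arXiv:2502.03641.

Foroughifar, M. and Soberman, D. (2021). Is more precise word of mouth better for a high quality firm? ... Not always. arXiv:2105.01040.

Francetich, A. and Kreps, D. (2014). Bayesian inference does not lead you astray... on average. *Economics Letters*, 125:444–446.

Immorlica, N., Lucier, B., Mukhin, Y., Thomas, C., and Xu, R. (2026). Learning from a mixture of information sources. arXiv:2609.33214.

Johnson, J. and Myatt, D. (2006). On the simple economics of advertising, marketing, and product design. *American Economic Review*, 96:756–784.

Kamenica, E. and Gentzkow, M. (2011). Bayesian persuasion. *American Economic Review*, 101:2590–2615.

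Kartik, N., Lee, F. X., and Suen, W. (2021). Information validates the prior: A theorem on Bayesian updating and applications. *American Economic Review: Insights*, 3:165–182.

Kartik, N. and Zhong, W. (2023). Lemonade from lemons: Information design and adverse selection. arXiv:2305.02994.

Kuwahara, K. (2026). When public information helps consumers. arXiv:2601.04942.

Lewis, T. and Sappington, D. (1994). Supplying information to facilitate price discrimination. *International Economic Review*, 35:309–327.

Mussa, M. and Rosen, S. (1978). Monopoly and product quality. *Journal of Economic Theory*, 18:301–317.

Ottaviani, M. and Prat, A. (2001). The value of public information in monopoly. *Econometrica*, 69:1673–1683.

Roesler, A.-K. and Szentes, B. (2017). Buyer-optimal learning and monopoly pricing. *American Economic Review*, 107:2072–2080.

Voorneveld, M. and Weibull, J. (2011). A scent of lemon: Seller meets buyer with a noisy quality observation. *Games*, 2:163–186.

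## Appendix A

### Proof of Lemma 1

Let $x'=\Pr(G\mid\sigma')$ and $m'=\mathbb E[v_Q\mid\sigma']$. Since $\sigma$ is independent of quality given $\sigma'$,
$$\mathbb E[Y'\mid\sigma,G]=\frac{\mathbb E[x'/m'\mid\sigma]}{\mathbb E[x'\mid\sigma]},\qquad \mathbb E[m'\mid\sigma]=m(\sigma).$$
Both $m'=v_B+(1-v_B)x'$ and $x'/m'$ are nondecreasing functions of $x'$. Their covariance given $\sigma$ is therefore nonnegative:
$$\mathbb E[x'\mid\sigma]\ge\mathbb E[x'/m'\mid\sigma]\;m(\sigma).$$
Rearranging gives the claim. ∎

### Proof of Lemma 2

Let $r_Q(p,q)$ be type $Q$'s revenue at price $p$ and interim belief $q$ when indifferent consumers buy. Let $z^*$ maximize $R$. At belief zero, no price earns either type more than $v_BR^*$. If $v_B>0$, the price $p_B=v_Bz^*$ has $r_Q(p_B,q)\ge v_BR^*$ at every belief. In particular, $\Pi_G(S)\ge v_BR^*$.

**Claim.** *If $q_0\ge\mu$ and $r_G(p,q_0)\ge v_BR^*>r_B(p,q_0)$, then $V(S)\ge r_G(p,q_0)$.*

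The hypothesis implies $v_B>0$ and $p\ne p_B$. Expected quality after each signal is continuous and strictly increasing in $q$. Hence $r_Q(p,\cdot)$ is nondecreasing and right-continuous, and its left limit is the revenue when indifferent consumers refuse to buy.

We have $r_B(p,1)=R(p)\ge r_G(p,q_0)\ge v_BR^*$. So there is a least $q$ with $r_B(p,q)\ge v_BR^*$, and $q>q_0$. The left limit of $r_B(p,\cdot)$ at $q$ is at most $v_BR^*$. Some purchase probability for indifferent consumers therefore gives $B$ exactly $v_BR^*$. It gives $G$ at least $r_G(p,q_0)$.

Let $G$ charge $p$. Let $B$ charge $p$ with probability $\frac{\mu(1-q)}{(1-\mu)q}<1$, and $p_B$ otherwise. The belief at $p$ is then $q$. At all other prices, let the belief be zero and let indifferent consumers buy. Neither type gains by deviating, which proves the Claim.

*Part (a).* Let $p^*$ attain (1). If $r_B(p^*,\mu)\ge v_BR^*$, pooling at $p^*$ with belief zero elsewhere is an equilibrium. Otherwise apply the Claim with $q_0=\mu$.

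*An upper bound.* Consider an equilibrium in which $G$ earns $u>\Pi_G(S)$. Almost every price that $G$ uses must have $q(p)>\mu$. Beliefs average to $\mu$, so prices with $q(p)\le\mu$ occur with positive probability. Only $B$ uses them, so they almost surely carry belief zero. Thus $B$ earns at most $v_BR^*$.

Take a price $p$ at which $G$ earns $u$, and let $d(\sigma)$ be the purchase probability there. Since $B$ could charge $p$,
$$u=p\,\mathbb E[d\mid G],\qquad p\,\mathbb E[d\mid B]\le v_BR^*.\tag{A.1}$$

*Part (b).* By (A.1), $u\le L(S)v_BR^*$, which contradicts (2). So $V(S)=\Pi_G(S)$. Also $r_B(p^*,\mu)\ge\Pi_G(S)/L(S)\ge v_BR^*$, so pooling at $p^*$ is an equilibrium.

*Part (c).* Here $R^*=1$ and nobody pays more than one. Thus $pd(\sigma)\in[0,1]$, and (A.1) gives $u\le\beta(S)$.

It remains to show $V(S)\ge\beta(S)$. If $v_B=0$, then $\beta(S)=0$. If $v_B>0$, let $G$ charge one and $B$ charge $v_B$, with belief zero at every price other than one. All consumers buy at $v_B$. At price one they are indifferent, and we let them buy with probabilities that attain $\beta(S)$. Imitation earns $B$ at most $v_B$. Deviation earns $G$ at most $v_B$, and $\beta(S)\ge v_B$ because $d\equiv v_B$ is feasible. So this is an equilibrium. ∎

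### Two Auxiliary Lemmas

Call a random variable *simple* if it is positive and takes finitely many values. For simple $X$, let
$$W(X)=\max_{p>0}p\,\mathbb E[D(pX)].$$
Then $W(cX)=W(X)/c$ for $c>0$, and raising $X$ pointwise cannot raise $W$. The profit $\Pi_G(S)$ equals $W(Y)$, with $Y$ distributed conditionally on $G$. We also use that a mass $w$ of consumers who expect quality $m$ yields revenue
$$w\,m\,R(p/m)\le w\,m\,R^*.\tag{A.2}$$

**Lemma 3.** *(i) If (3) holds with $c\ge0$, and $X,X'$ are simple with $\mathbb E[X'\mid X]\le X$, then $W(X')\ge cW(X)$.*

*(ii) The largest $c$ in Definition 2 exists and equals*
$$\rho^*=\inf\{W(X')/W(X):\ X,X'\text{ simple},\ \mathbb E[X'\mid X]=X\}.$$

*Proof.* (i) We have $0\le\psi(y)\le\mathbb E[R(Zy)]/y\le R^*/y$. Being convex, $\psi$ is therefore nonincreasing. Let $p$ attain $W(X)$, and take $Z$ independent of $(X,X')$. By (3) and Jensen's inequality,
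$$W(X')\ge\mathbb E[pZ\,D(pZX')]\ge p\,\mathbb E[\psi(pX')]\ge p\,\mathbb E[\psi(pX)]\ge cW(X).$$

(ii) By (i), every feasible $c$ is at most $\rho^*$. We show that $\rho^*$ is feasible. We use the following case of the minimax theorem of Fan (1953, Theorem 2). If $\mathcal N$ is convex and compact Hausdorff, $\mathcal M$ is convex, and $F:\mathcal N\times\mathcal M\to\mathbb R$ is affine in each argument and upper semicontinuous in the first, then $\max_{\mathcal N}\inf_{\mathcal M}F=\inf_{\mathcal M}\max_{\mathcal N}F$.

Let $\mathcal N$ be the set of probability measures on $[0,\infty]$, with the weak topology. Let $\mathcal M$ be the set of laws of simple pairs with $\mathbb E[X'\mid X]=X$. This condition is linear in the law, so $\mathcal M$ is convex.

Put $H(z,y)=zD(zy)$, with $H=0$ at $z=0$ and $z=\infty$. For each $y>0$, this function is bounded and upper semicontinuous in $z$. So the theorem applies to
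$$F(\nu,P)=\mathbb E_P\Big[\int H(z,X')\,d\nu(z)-\rho^*D(X)\Big].$$
For every $P\in\mathcal M$,
$$\max_\nu F(\nu,P)=W(X')-\rho^*\mathbb E[D(X)]\ge W(X')-\rho^*W(X)\ge0.$$
Hence a single $\nu$ has $F(\nu,P)\ge0$ for all $P$. Draw $Z$ from $\nu$, replacing $\infty$ by $0$, and let $\Phi(y)=\mathbb E[ZD(Zy)]$. Define
$$\psi(y)=\inf\{\mathbb E[\Phi(X')]:\ X'\text{ simple},\ \mathbb E[X']=y\}.$$
Mixing distributions shows that $\psi$ is convex. Taking $X'\equiv y$ shows $\psi\le\Phi$. The inequality $F(\nu,P)\ge0$, applied to pairs with $X\equiv y$, shows $\psi(y)\ge\rho^*D(y)$. ∎

**Lemma 4.** *Let $T>0$ be a function of a source drawn from a finite set. Let $\mathcal P_1,\dots,\mathcal P_n$ be successively finer partitions, and put $T_t=\mathbb E[T\mid\mathcal P_t]$. Set $v_B=0$, prior odds $\mu/(1-\mu)=\varepsilon^2$, and error probabilities $e=\varepsilon T$. As $\varepsilon\to0$, the resulting recognition chain satisfies $\Pi_G(S_t)/\varepsilon\to W(T_t)$.*

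*Proof.* At stage $t$, the error probability given the consumer's cell is $\varepsilon T_t$. Given $G$ and the cell, the report is good with probability $1-\varepsilon T_t$. In that case
$$Y=1+\frac{T_t}{\varepsilon(1-\varepsilon T_t)}=\frac{T_t}{\varepsilon}\,(1+o(1)),$$
uniformly over the finitely many cells. By the scaling and monotonicity of $W$, the maximal revenue from these consumers is $\varepsilon W(T_t)(1+o(1))$. After a bad report, $m\le\varepsilon^2$. By (A.2), bad reports add at most $\varepsilon^2R^*$ at any price. ∎

### Proof of Proposition 1

Write $\rho=\rho(D)$. Part (a) follows from Lemmas 1 and 3. It gives the "only if" statement in (b), since the inequalities survive rescaling and limits.

For the converse, suppose $a_t\ge\rho a_s$ for all $s<t$, and fix $\eta>0$. By Lemma 3 and rescaling, there is a simple pair with $\mathbb E[X'\mid X]=X$, $W(X)=1$ and $W(X')\le\rho+\eta$.

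For small $\delta>0$, draw a tier $J\in\{0,\dots,n\}$ independently of the pair, with $\Pr(J=s)=a_s\delta^s$ for $s\ge1$. A source is a value of $(J,X,X')$. Put $T=\delta^JX'$ if $J\ge1$, and $T=1/\delta$ if $J=0$. The partition $\mathcal P_t$ reveals:

- all of $(J,X,X')$ if $1\le J<t$;
- only $(J,X)$ if $J=t$;
- only that $J\notin\{1,\dots,t\}$ otherwise.

These partitions become finer with $t$. In the three cases, $T_t$ equals $\delta^JX'$, $\delta^tX$, and a constant no smaller than $\Pr(J=0)/\delta$.

Let $f(p)=p\,\mathbb E[D(pX)]$ and $g(p)=p\,\mathbb E[D(pX')]$. Then, uniformly in $p$,
$$p\,\mathbb E[D(pT_t)]=a_tf(p\delta^t)+\sum_{1\le s<t}a_s\,g(p\delta^s)+O(\delta),$$
where the last term is nonnegative and comes from (A.2).

Both $f$ and $g$ vanish at zero and infinity. Given $\gamma>0$, both are below $\gamma$ outside some compact interval in $(0,\infty)$. Once $\delta$ is small, for every $p$ at most one of the points $p\delta^s$ lies in that interval. All terms are nonnegative and $\gamma$ is arbitrary, so
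$$\lim_{\delta\to0}W(T_t)=\max\Big\{a_t,\ W(X')\max_{s<t}a_s\Big\},$$
with the second entry omitted when $t=1$. This limit lies between $a_t$ and $a_t+\eta\max_sa_s$.

Fix a small $\delta$ and apply Lemma 4 with $\kappa=1/\varepsilon$. Since $\eta$ was arbitrary, $(a_1,\dots,a_n)$ is a profit path. ∎

### Proof of Corollary 1

By Lemma 2 and Proposition 1(a),
$$V(S')\ge\Pi_G(S')\ge\rho(D)\Pi_G(S)=\rho(D)V(S).$$
When $v_B=0$, condition (2) holds for every structure, so $V=\Pi_G$ throughout. ∎

### Proof of Proposition 2

*Part (a).* Taking $X'=X$ in Lemma 3 gives $\rho\le1$. For the lower bound, let $Z$ have density $1/(2z^3)$ on $[\frac12,\infty)$. For each fixed $\theta>0$,
$$\mathbb E\big[Z\,\mathbf 1\{Zy\le\theta\}\big]=\Big(1-\frac y{2\theta}\Big)_+\ge\frac12\,\mathbf 1\{y\le\theta\}.\tag{A.3}$$
The middle expression is convex in $y$. Averaging over $\theta$ gives (3) with $c=\frac12$.

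*Part (b).* If $D$ is convex, take $Z\equiv1$ and $\psi=D$.

Conversely, suppose (3) holds with $c=1$. Multiplying by $y$ gives $R(y)\le\mathbb E[R(Zy)]$. So whenever $y$ maximizes $R$, the point $Zy$ maximizes $R$ almost surely. Using the largest maximizer gives $Z\le1$, and using the smallest gives $Z\ge1$. Then (3) reads $D\le\psi\le D$, and $D$ is convex. The statement about monotonicity follows from Proposition 1.

*Part (c).* Let $X'$ be uniform on $\{2j/N:j=1,\dots,N\}$, and let $X\equiv(N+1)/N$ be its mean. Since $D$ is nonincreasing,
$$p\,\mathbb E[D(pX')]=\frac12\sum_{j=1}^N\frac{2p}N\,D\Big(\frac{2pj}N\Big)\le\frac12\int_0^\infty D(z)\,dz=\frac{\mathbb E[\theta]}2.\tag{A.4}$$
Also $W(X)=R^*N/(N+1)$. Lemma 3 gives the upper bound as $N\to\infty$. With identical tastes the bound is $\frac12$, which matches (a).

Now let $D(z)=(1-z^k)_+$. The monopoly price is $z^*=(k+1)^{-1/k}$, and $D(z^*)=\mathbb E[\theta]=k/(k+1)$. So the upper bound equals $1/(2z^*)$.

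Let $Z_0$ equal one with probability $\frac2{k+1}$, and have density $\frac{2(k-1)}{k+1}z^{-3}$ on $(1,\infty)$. For $y\le1$,
$$\mathbb E[Z_0D(Z_0y)]=\frac2{k+1}\Big[(1-y^k)+(k-1)(1-y)-(y-y^k)\Big]=2D(z^*)(1-y).$$
For $y>1$ the expectation is zero. With $Z=Z_0/(2z^*)$, we obtain the convex function
$$\mathbb E[ZD(Zy)]=\frac1{2z^*}\,D(z^*)\Big(2-\frac y{z^*}\Big)_+.$$
The line $D(z^*)(2-y/z^*)$ is tangent to the concave function $1-y^k$ at $z^*$, so its positive part is at least $D(y)$. Thus (3) holds with $c=1/(2z^*)$. ∎

### Proof of Corollary 2

A mixed market is an information structure that reveals the source with probability $\lambda$. Lowering $\lambda$ is a garbling, so (a) follows from Propositions 1 and 2.

For (b), apply Lemma 4 with $T$ equal to the variable $X'$ in (A.4), using the trivial and the finest partitions. As $\varepsilon\to0$, the profit ratio tends to $W(X')/W(X)\le(N+1)/(2N)$. It is at least $\frac12$ by (a). ∎

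### Proof of Proposition 3

*Part (a).* Write $\pi=\Pi_G(S)$ and $\pi'=\Pi_G(S')$. We may assume $\pi'<\pi$. Probabilities and expectations in this part are conditional on $G$.

Let $p$ be optimal under $S$, with sales $u=\Pr(Y\le1/p)$. Then $\pi=pu\le u\le1$, so $b=u/\pi'$ exceeds one. We have $Y'\ge1$ and $\Pr(Y'\le y)\le\pi'y$ for all $y>0$. Lemma 1 and Jensen's inequality give
$$u\Big(b-\frac1p\Big)\le\mathbb E[(b-Y)_+]\le\mathbb E[(b-Y')_+]=\int_1^b\Pr(Y'\le y)\,dy\le\frac{\pi'(b^2-1)}2.$$
Substitute $b=u/\pi'$ and $1/p=u/\pi$, and divide by $u^2$:
$$\frac1\pi\ge\frac1{2\pi'}+\frac{\pi'}{2u^2}\ge\frac{1+\pi'^2}{2\pi'}.$$
The map $x\mapsto2x/(1+x^2)$ is increasing on $[0,1]$ and has inverse $\varphi$. Hence $\pi'\ge\varphi(\pi)$.

Any rule $d$ under $S$ can be simulated under $S'$, so $\beta(S')\ge\beta(S)\ge\varphi(\beta(S))$. Lemma 2(c) now gives $V(S')\ge\varphi(V(S))$.

*Part (b).* With $v_B=0$ we have $V=\Pi_G$, and an uninformative structure gives profit $\mu$. Let $c=\varphi(\mu)$, let $U$ be uniform on $[0,1/c]$, and put $\hat Y=\max\{1,U\}$. Then $\Pr(\hat Y\le y)\le cy$ and
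$$\mathbb E[\hat Y]=\frac{1+c^2}{2c}=\frac1\mu.$$
Divide $[1,1/c]$ into finitely many intervals of equal length $\ell$. Let $g_j$ be the probability that $\hat Y$ lies in interval $j$, and let $y_j>1$ be its conditional mean there. Define $S'$ by
$$\Pr(j\mid G)=g_j,\qquad\Pr(j\mid B)=\frac\mu{1-\mu}\,g_j\,(y_j-1).$$
Both are probability vectors with positive entries, and signal $j$ gives $Y'=y_j$. Under the natural coupling given $G$, we have $\hat Y\le(1+\ell)Y'$. Therefore $\Pi_G(S')\le(1+\ell)c$. Let $\ell\to0$ and use (a). ∎

### Proof of Proposition 4

Rescale the sequence so that $\sum_sa_s=\frac12$. Source $s\in\{1,\dots,n\}$ has probability $a_s$ and error probability $\delta^{s+1}$. Source $0$ has probability $\frac12$ and error probability $\delta$. Set $v_B=0$ and prior odds $r=\delta^{n+2}$.

At stage $t$, consumers recognize sources $1,\dots,t$. The other sources form one cell, with error probability $\bar e\in[\delta/2,\delta]$. As $\delta\to0$, expected quality is:

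- $m_s=(r/\delta^{s+1})(1+o(1))$ after a good report from a recognized source $s$;
- $m_0=(r/\bar e)(1+o(1))$ after a good report from the remaining cell;
- $O(r\delta)$ after any bad report.

Every one of these values other than $m_t$ is $O(\delta m_t)$. By (A.2), the high type's revenue is $m_t[a_tR(p/m_t)+O(\delta)]$, uniformly in $p$. Any optimal price therefore has $R(p/m_t)\to R^*$. It follows that $p/m_t$ stays bounded away from zero, so $p/m_s\to\infty$ and $R(p/m_s)\to0$ for $0\le s<t$.

Given $B$, a good report from recognized source $s$ has probability $a_s\delta^{s+1}$. A good report from the remaining cell has probability at most $\bar e$. By (A.2),
$$\frac{\Pi_B(S_t)}r=\sum_{s=1}^ta_sR(p/m_s)(1+o(1))+O\big(R(p/m_0)\big)+O(\delta)\;\longrightarrow\;a_tR^*.$$
Take $\kappa=1/(rR^*)$. ∎

### Proof of Proposition 5

The proof of Lemma 1 needs only that $m'$ and $x'/m'$ are nondecreasing in a common ordering of $\sigma'$. With monotone likelihood ratios, higher signals give stochastically higher posteriors, so $m'$ is nondecreasing. Also
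$$\frac{m'}{x'}=\sum_{i=1}^Kv_i\,\frac{\Pr(v_i)\Pr(\sigma'\mid v_i)}{\Pr(v_K)\Pr(\sigma'\mid v_K)}$$
is nonincreasing in $\sigma'$. So Lemma 1 holds, and Lemma 3 gives the result. ∎

### Proof of Proposition 6

Fix a menu and a type $\tau$. Let $M(y)$ be the consumer's payment when she expects quality $1/y$.

Suppose option $i$ is optimal at expected quality $m$ and option $j$ is optimal at $\tilde m>m$. Adding the two optimality conditions gives $u_j\ge u_i$. The first condition then gives $p_j-p_i\ge m(u_j-u_i)\ge0$. So $M$ is nonincreasing. It takes finitely many values, vanishes for large $y$, and is left-continuous by the tie-breaking rule. It is therefore a nonnegative combination of functions $\mathbf 1\{y\le\theta\}$.

If all prices are multiplied by $z$, she pays $zM(zy)$. With $Z$ as in (A.3), the function $\mathbb E[ZM(Zy)]$ is convex, nonincreasing and at least $M(y)/2$. Lemma 1 and Jensen's inequality give
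$$\mathbb E[ZM(ZY')\mid G,\tau]\ge\tfrac12\,\mathbb E[M(Y)\mid G,\tau].$$
The distribution of $Z$ does not depend on $\tau$. Averaging over $\tau$ shows that the rescaled menus earn, on average, at least half of the original menu's old revenue. Take the supremum over menus. ∎

### Proof of Proposition 7

Here $R^*=\frac14$. Take $\varepsilon$ small, $v_B=24\varepsilon^4$ and prior odds $\varepsilon^6$, so that $v_BR^*=6\varepsilon^4$. Let $S'$ have three signals:

| | Signal 1 | Signal 2 | Signal 3 |
|---|---|---|---|
| Given $G$ | $\varepsilon^2$ | $1/2$ | $1/2-\varepsilon^2$ |
| Given $B$ | $\varepsilon^4$ | $\varepsilon/2$ | $1-\varepsilon/2-\varepsilon^4$ |

Let $S$ merge signals 2 and 3.

*A lower bound on $V(S)$.* Consider price one and interim odds $\varepsilon^2$. Signal 1 gives $m\ge\frac12$, so $r_G\ge\varepsilon^2D(2)=\varepsilon^2/9$. The merged signal has likelihood ratio below one. It gives $m\le v_B+\varepsilon^2\le2\varepsilon^2$, and so $D(1/m)\le m^2\le4\varepsilon^4$. Hence
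$$r_B\le5\varepsilon^4<v_BR^*\le r_G.$$
The Claim in the proof of Lemma 2 gives $V(S)\ge\varepsilon^2/9$.

*An upper bound on $V(S')$.* At the prior, every signal gives $m\le v_B+\varepsilon^4$, so $\Pi_G(S')\le25\varepsilon^4$. Any equilibrium with a higher profit $u$ satisfies (A.1) at some price $p$. Tastes have no atoms, so the purchase probabilities there are $d_i=m_i^2/(m_i+p)^2$, where $m_i$ is expected quality after that price and signal $i$.

The likelihood ratio of signal 1 is $1/\varepsilon$ times that of signal 2. At any interim belief we therefore have $m_1\le m_2/\varepsilon$, and also $m_3\le m_2$. Thus $d_1\le d_2/\varepsilon^2$ and $d_3\le d_2$, which gives $u\le2pd_2$. The inequality in (A.1) gives $pd_2\,\varepsilon/2\le6\varepsilon^4$. Hence $u\le24\varepsilon^3$.

For small $\varepsilon$ we conclude that $V(S')\le24\varepsilon^3$, and so $V(S')/V(S)\le216\,\varepsilon$. ∎
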